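\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\anc}{\beta_{\mathtt{anc}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\reg}{reg}

\title{Optimal Dimension-Free Local Coresets for Smooth Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A local coreset is a small weighted subset of a training set that preserves the empirical risk, up to a factor $1\pm\epsilon$, on a ball of hypotheses. Huang et al.\ (2021) constructed such coresets for non-negative smooth losses. Their size bound is linear in the dimension and at least quadratic in $\kappa=LR^2/m$, where $L$ is the smoothness, $R$ is the radius, and $m$ is the smallest risk in the ball. We give a linear-time construction of size $O(\epsilon^{-2}(\tau+\kappa\log(\kappa/\epsilon)))$ for $\kappa\geq 1$. Here $\tau$ is a normalized trace of the smoothness matrices: it is at most $\kappa d$ in general, and it equals $\kappa$ for linear models in any dimension. The losses need not be convex. We also prove that the bound is optimal among all weighted subsets, including its logarithm, whenever $\epsilon\geq\kappa^{-O(1)}$ or $\tau\geq C\kappa\log(\kappa/\epsilon)$. For $k$-sparse hypotheses, $\tau$ can be replaced by $\kappa k\log(ed/k)$, and this term is optimal as well.
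\end{abstract}

\section{Introduction}
\label{sec-intro}

A {\em coreset} replaces a large dataset by a small weighted subset on which an optimization algorithm can be run at lower cost. We study coresets for {\em Empirical Risk Minimization (ERM)}. Each of $n$ data items contributes a loss $f_i:\R^d\to[0,\infty)$, and a weight vector $W=[w_1,\dots,w_n]$ gives a surrogate $\tilde F$ for the empirical risk $F$:
\begin{equation}
F(\beta)=\frac1n\sum_{i=1}^n f_i(\beta),\qquad
\tilde F(\beta)=\frac{\sum_{i=1}^n w_if_i(\beta)}{\sum_{i=1}^n w_i}. \label{for-er}
\end{equation}
We want $W$ to have few non-zero entries while $\tilde F\in(1\pm\epsilon)F$.

The usual route is sensitivity sampling~\cite{LS10,FL11}, which needs a separate analysis for each family of losses. Huang, Huang, Liu, Freris and Ding~\cite{HHLFD21} proposed a general alternative. Gradient descent moves in short steps, so it suffices to preserve $F$ on a ball of radius $R$ around an anchor $\anc$ and to rebuild the coreset when the iterate leaves the ball. For $L$-smooth losses, their main theorem gives such a {\em local coreset} in linear time, with probability $1-1/n$, and with size
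\begin{equation}
\tilde O\Big(\Big(\frac{H+MR+LR^2}{m}\Big)^2\cdot\frac{d}{\epsilon^2}\Big). \label{for-old}
\end{equation}
Here $H=F(\anc)$, $M=\max_i\|\nabla f_i(\anc)\|$, and $m$ is the minimum of $F$ on the ball. For $k$-sparse hypotheses, $d$ becomes $k\log d$.

Put $\kappa=LR^2/m$. The first factor of (\ref{for-old}) is at least $(1+\kappa)^2$, and a single item with a large gradient can make it much larger. The factor $d$ is present even for ridge, Lasso and logistic regression, where each loss varies in only one direction. This raises the question of how large a local coreset has to be.

\subsection{Our Contributions}
\label{sec-our}

We describe the curvature of $f_i$ by a positive semidefinite matrix $A_i$; for twice differentiable losses the condition is $-A_i\preceq\nabla^2f_i\preceq A_i$. Let $L$ be the average operator norm and $T$ the average trace of these matrices, and let
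\[
\kappa=LR^2/m,\qquad \tau=TR^2/m .
\]
The setting of~\cite{HHLFD21} is the case $A_i=LI$, where $\tau=\kappa d$. For linear models $A_i$ has rank one, and $\tau=\kappa$.

\begin{itemize}
\item \textbf{A smaller coreset in the same time (Theorem~\ref{the-main}).} For $\kappa\geq1$ and failure probability $\delta$, our coreset has size
\[
O\Big(\frac{\tau+\kappa\log\frac{\kappa}{\epsilon\delta}}{\epsilon^2}\Big).
\]
Under the assumptions and success probability of~\cite{HHLFD21}, this replaces (\ref{for-old}) by $O(\kappa(d+\log n)/\epsilon^2)$. The dependence on $\kappa$ is linear, $H$ and $M$ disappear, and no logarithm multiplies $d$. For linear models $d$ disappears too. We also treat $\kappa<1$ and sparse hypotheses.

\item \textbf{Matching lower bounds (Theorem~\ref{the-lower}).} For small $\epsilon\geq\kappa^{-O(1)}$ and every $\tau\geq\kappa$, the worst-case size of a local coreset is
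\[
\Theta\big((\tau+\kappa\log\kappa)/\epsilon^2\big).
\]
The lower bound applies to every weighted subset, however it is computed. The logarithm is already needed for a linear model with a squared hinge loss.

\item \textbf{Gradients and regularized problems.} The same coreset preserves gradients in Euclidean norm (Theorem~\ref{the-grad}). With a ridge penalty, a single coreset serves the whole optimization (Corollary~\ref{cor-ridge}).
\end{itemize}

The main step is an inequality for random signed sums of non-negative smooth functions (Lemma~\ref{lem-key}). The natural way to bound such a sum is to split the losses by magnitude, but this loses logarithmic factors, since the magnitudes depend on the hypothesis. We instead refine a partition of the ball, and replace each loss by a random linear function as soon as its magnitude is determined on the current cell. The costs of these replacements add up with no loss in the number of scales.

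\subsection{Related Works}
\label{sec-related}

\textbf{Local coresets.} Raj, Musco and Mackey~\cite{RMM20} studied sensitivities restricted to a ball. Wang, Guo and Ding~\cite{WGD21} extended the approach of~\cite{HHLFD21} to outliers and dynamic data. Their importance sampling bounds involve either the VC dimension of the losses, or the doubling dimension of the parameter space together with the squared total sensitivity. We note that Lemma~\ref{lem-self} below, Bernstein's inequality and a net would give $O(\kappa d\log(\kappa/\epsilon)/\epsilon^2)$ by a routine argument. The work in this paper lies in the sharp and dimension-free bound.

\textbf{Dimension-free sampling.} For smooth non-negative losses of a scalar prediction, the analysis of Srebro, Sridharan and Tewari~\cite{SST10} leads to a bound that is linear in $\kappa$ and carries the cube of a logarithm. For classification with penalty $\|\beta\|^2/K$, Alishahi and Phillips~\cite{AP24} obtained a bound cubic in $K$. Alishahi, Munteanu, Omlor and Phillips~\cite{AMOP26} recently reduced it to $O(K\epsilon^{-2}\log^3(K/\epsilon)\log\log K)$ for a class that includes the logistic and sigmoid losses, on normalized data. Their lower bounds concern the number of random samples. Jambulapati, Lee, Liu and Sidford~\cite{JLLS24} obtained size $\tilde O(d/\epsilon^2)$ for generalized linear models under symmetry and growth conditions.

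\textbf{Chaining and discrepancy.} For squares of linear forms, Lemma~\ref{lem-key} is a form of Rudelson's inequality~\cite{Rud99}. In that setting, careful selection removes the logarithm that sampling incurs~\cite{BSS12}; Theorem~\ref{the-lower} shows that this fails for general smooth losses. Our Lemma~\ref{lem-tree} is a version of Talagrand's ellipsoid theorem~\cite{Tal14}, proved using van Handel's interpolation idea~\cite{vH18}. Related chaining arguments were used for hypergraph sparsification~\cite{Lee23,JLS23}. We also use offset Rademacher processes~\cite{LRS15} and Maurer's vector contraction~\cite{Mau16}, which was applied to gradients in~\cite{FSS18}. Our lower bounds draw on V.~Feldman's encoding of set systems by convex functions~\cite{Fel16} and on the Erd\H{o}s--Spencer theorem on the discrepancy of small vertex sets in graphs~\cite{ES74}.

\section{Preliminaries}
\label{sec-pre}

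We write $\|\cdot\|$ for the Euclidean and operator norms, $\|u\|_A=\sqrt{u^\top Au}$, and $\B(\beta,R)$ for a closed ball; $\B=\B(0,1)$. The letters $C,c$ denote positive absolute constants that may change from line to line. The $\sigma_i$ are independent uniform signs, and $G,G_i$ are independent standard Gaussian vectors.

For $A\succeq0$, a differentiable function $f:\R^d\to\R$ is {\em $A$-smooth} if
\[
|\langle\nabla f(\beta)-\nabla f(\beta'),u\rangle|\leq\|\beta-\beta'\|_A\|u\|_A\qquad\text{for all }\beta,\beta',u\in\R^d .
\]
Matrix smoothness is a familiar notion in optimization (see, e.g.,~\cite{SHR21}). For $A=LI$ it says that $\nabla f$ is $L$-Lipschitz. By Cauchy--Schwarz, if $f_i$ is $A_i$-smooth and $c_i\geq0$, then $\sum_ic_if_i$ is $(\sum_ic_iA_i)$-smooth.

\begin{assumption}[Matrix Smoothness]
\label{ass}
Each $f_i$ is non-negative and $A_i$-smooth on $\R^d$. We are given numbers $L_i\geq\|A_i\|$ and $T_i\geq\tr A_i$, whose averages $L=\frac1n\sum_iL_i$ and $T=\frac1n\sum_iT_i$ are positive.
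\end{assumption}

\begin{definition}[Local $\epsilon$-Coreset~\cite{HHLFD21}]
A vector $W$ with $\sum_iw_i\neq0$ is a local $\epsilon$-coreset if $|\tilde F(\beta)-F(\beta)|\leq\epsilon F(\beta)$ for all $\beta\in\B(\anc,R)$. Its size is $\|W\|_0$.
\end{definition}

For a random variable $Z$ and $\theta>0$, let $\Lambda_\theta(Z)=\theta^{-1}\ln\E e^{\theta Z}$. By H\"older's inequality, $\Lambda_\theta(Z)$ is non-decreasing in $\theta$ and convex in $Z$. We use three standard facts.
\begin{itemize}
\item {\em Bounded differences}~\cite{BLM13}. Suppose $Z$ is a function of $N$ independent variables, and changing one of them changes $Z$ by at most $\Delta$. Then $\Lambda_\theta(Z)\leq\E Z+\theta N\Delta^2/8$. Hence $Z\leq\E Z+\Delta\sqrt{N\ln(1/\delta)/2}$ with probability at least $1-\delta$.
\item {\em Gaussian maxima}~\cite{BLM13}. If $g_1,\dots,g_s$ are $\rho$-Lipschitz, then $\E\max_ig_i(G)\leq\max_i\E g_i(G)+\rho\sqrt{2\ln s}$.
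\item {\em Dual Sudakov inequality}~\cite[(3.15)]{LT91}. For any seminorm $\|\cdot\|_*$ on $\R^d$, a Euclidean ball of radius $\rho$ can be covered by at most $\exp(C\rho^2(\E\|G\|_*)^2/t^2)$ balls of $\|\cdot\|_*$-radius $t$.
\end{itemize}
The next two lemmas are also known. We include their short proofs in the forms we need.

\begin{lemma}[cf.~\cite{SST10}]
\label{lem-self}
If $f\geq0$ is $A$-smooth on $\R^d$, then $\langle\nabla f(\beta),u\rangle^2\leq2f(\beta)\|u\|_A^2$ and $|\sqrt{f(\beta)}-\sqrt{f(\beta')}|\leq\|\beta-\beta'\|_A$.
\end{lemma}
\begin{proof}
For all real $t$ we have $0\leq f(\beta+tu)\leq f(\beta)+t\langle\nabla f(\beta),u\rangle+t^2\|u\|_A^2/2$, which gives the first claim. So for $\zeta>0$, the derivative of $\sqrt{f+\zeta}$ in direction $u$ is at most $\|u\|_A$ in absolute value. Integrate and let $\zeta\to0$.
\end{proof}

\begin{lemma}[cf.~\cite{Mau16}]
\label{lem-contr}
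Let $h,\psi_1,\dots,\psi_s$ be bounded real functions on a set $X$. Let $\Gamma_1,\dots,\Gamma_s$ be bounded maps from $X$ to a Euclidean space with $|\psi_i(x)-\psi_i(y)|\leq\|\Gamma_i(x)-\Gamma_i(y)\|$. Then
\[
\E\sup_X\Big[h+\sum_i\sigma_i\psi_i\Big]\leq\E\sup_X\Big[h+\sqrt{\pi/2}\sum_i\langle G_i,\Gamma_i\rangle\Big].
\]
\end{lemma}
\begin{proof}
By conditioning and replacing one term at a time, we may assume $s=1$. Since $\|v\|=\sqrt{\pi/2}\,\E|\langle G,v\rangle|$, twice the left side is
\[
\sup_{x,y}\big[h(x)+h(y)+\psi_1(x)-\psi_1(y)\big]\leq\E\sup_{x,y}\big[h(x)+h(y)+\sqrt{\pi/2}\,|\langle G,\Gamma_1(x)-\Gamma_1(y)\rangle|\big].
\]
The absolute value can be dropped by exchanging $x$ and $y$. As $G$ is symmetric, the result is twice the right side.
\end{proof}

\section{Local $\epsilon$-Coreset Construction}
\label{sec-construction}

We describe the algorithm here and analyze it in Section~\ref{sec-ana}. Section~\ref{sec-grad} concerns gradients, and Section~\ref{sec-beyond} concerns non-smooth penalties.

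\textbf{Coreset construction.} Let $H=F(\anc)$. A {\em balanced pair} is a probability vector $\nu\in\R^n$ with at most two non-zero entries and $\sum_i\nu(i)f_i(\anc)=H$. We first write the uniform distribution on the items as a mixture $\sum_r\pi_r\nu_r$ of at most $n$ balanced pairs.

To do so, give each item mass $1/n$, and let each item with $f_i(\anc)=H$ form a pair by itself. As long as mass remains, its average loss is $H$, so there is a remaining item on each side of $H$. These two items support a unique balanced pair, and we subtract the largest feasible multiple of it. Each step exhausts an item, so the procedure takes $O(n)$ arithmetic operations. Algorithm~\ref{alg} then samples pairs.

\begin{algorithm}[ht]
\caption{Local $\epsilon$-Coreset from Balanced Pairs}
\label{alg}
\textbf{Input:} the losses $f_i$, the numbers $L_i,T_i$, the anchor $\anc$, and a sample size $s$.
\begin{enumerate}
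\item If $2s\geq n$, return $W=[1,\dots,1]$. Otherwise evaluate each $f_i(\anc)$ and compute the mixture $\sum_r\pi_r\nu_r$.
\item For each pair $r$, let
\[
\omega_r=3\Big(1+\frac{\sum_i\nu_r(i)L_i}{L}+\frac{\sum_i\nu_r(i)T_i}{T}\Big)^{-1}.
\]
\item Draw $r_1,\dots,r_s$ independently, choosing $r$ with probability $\pi_r/\omega_r$. (These numbers sum to $1$.)
\end{enumerate}
\textbf{Output:} $W=\sum_{j=1}^s\omega_{r_j}\nu_{r_j}$, which is non-negative and has size at most $2s$.
\end{algorithm}

\begin{remark}
Splitting a distribution into two-point distributions with the same mean is classical; it is used, for example, in the Skorokhod embedding. Here it replaces the $\lceil\log n\rceil+1$ layers of~\cite{HHLFD21}, and it gives $\tilde F(\anc)=F(\anc)$ exactly.
\end{remark}

\subsection{Theoretical Analysis}
\label{sec-ana}

Let $m>0$ be any number with $m\geq\min_{\B(\anc,R)}F$, and put $\kappa=LR^2/m$ and $\tau=TR^2/m$. Allowing $m$ to exceed the minimum will be useful for regularized problems.

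\begin{theorem}
\label{the-main}
Suppose Assumption~\ref{ass} holds, $R>0$, $\epsilon\in(0,1)$, $\delta\in(0,\frac12]$, and
\begin{equation}
s\geq C\cdot
\begin{cases}
\epsilon^{-2}\big(\tau+\kappa\ln\frac{\kappa}{\epsilon\delta}\big)&\text{if }\kappa\geq1,\\[2pt]
\epsilon^{-2}\kappa\big(\tau+\ln\frac1\delta\big)+\ln\frac1\delta&\text{if }\kappa<1.
\end{cases}
\label{for-size}
\end{equation}
Then with probability at least $1-\delta$, the output of Algorithm~\ref{alg} satisfies
\begin{equation}
|\tilde F(\beta)-F(\beta)|\leq\epsilon\max\{F(\beta),m\}\qquad\text{for all }\beta\in\B(\anc,R). \label{for-goal}
\end{equation}
In particular, it is a local $\epsilon$-coreset when $m=\min_{\B(\anc,R)}F$. If (\ref{for-goal}) is required only for $\beta$ with at most $k$ non-zero entries, then $\tau$ may be replaced by $\kappa k\ln(ed/k)$ in (\ref{for-size}). The running time is $O(n\,t_f)$, where $t_f$ is the time to evaluate one loss.
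\end{theorem}

\begin{remark}
Take $A_i=LI$ and $\delta=1/n$, as in~\cite{HHLFD21}. If $\kappa/\epsilon^2>n$ we keep all the data, so for every $\kappa>0$ the size is
\[
O\Big(\frac{\min\{\kappa,\kappa^2\}\,d+\kappa\log n}{\epsilon^2}+\log n\Big).
\]
In the sparse case $d$ is replaced by $k\log(ed/k)$.
\end{remark}

The running time follows from the construction, with the alias method for Step~3. For the quality guarantee, we first study a fixed sample. Let $\phi_1,\dots,\phi_s\geq0$ be functions on $\R^d$ such that, for some $a,b>0$,
\begin{equation}
\phi_i\text{ is $B_i$-smooth},\qquad\|B_i\|\leq a,\qquad\tr B_i\leq b,\qquad\phi_i(0)\leq a. \label{for-hyp}
\end{equation}
Define
\[
\|u\|_*=\max_{i\leq s}\|u\|_{B_i},\qquad D=b+a\ln(2s),\qquad t_j=2^{1-j}\sqrt a\quad(j\in\mathbb Z).
\]
The bound on Gaussian maxima gives $\E\|G\|_*\leq\sqrt b+\sqrt{2a\ln s}\leq\sqrt{3D}$.

The first lemma organizes the unit ball as a tree. The cost of a cell is the price of a union bound over its siblings. The dual Sudakov inequality bounds each term of (\ref{for-path}) by $CD$; the point is that the whole sum obeys the same bound.

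\begin{lemma}
\label{lem-tree}
There are finite partitions $\mathcal Q_0=\{\B\},\mathcal Q_1,\dots$ of $\B$ into non-empty cells, each refining the previous one, and numbers $\cost(Q)\geq0$ for the cells at levels $j\geq1$, with the following properties. Each $Q\in\mathcal Q_j$ has $\|\cdot\|_*$-diameter at most $t_j$, and its children $Q'\in\mathcal Q_{j+1}$ satisfy $\sum_{Q'}e^{-\cost(Q')}\leq1$. Moreover, if $Q_j(\beta)$ is the cell of $\mathcal Q_j$ containing $\beta$, then
\begin{equation}
\sum_{j\geq1}t_j^2\cost(Q_j(\beta))\leq CD\qquad\text{for all }\beta\in\B. \label{for-path}
\end{equation}
\end{lemma}
\begin{proof}
Let $y_j(\beta)$ be the point of least Euclidean norm in the closed convex set $\{y\in\R^d:\|y-\beta\|_*\leq t_j\}$, and let $K_j(\beta)=\|y_j(\beta)\|^2$. For $\beta\in\B$, the numbers $K_j(\beta)$ lie in $[0,1]$ and are non-decreasing in $j$. Hence $\Delta_j(\beta)=K_{j+3}(\beta)-K_{j-2}(\beta)$ satisfies $\sum_{j\geq0}\Delta_j(\beta)\leq5$.

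The root has diameter at most $2\sqrt a=t_0$. Suppose $Q\in\mathcal Q_j$ has been built. Fix $\beta_Q\in Q$, and let $z$ be the point of least norm in $U=\{y:\|y-\beta_Q\|_*\leq2t_j\}$. For $\beta\in Q$ we have $y_{j+3}(\beta)\in U$. We also have $\|z-\beta\|_*\leq3t_j\leq t_{j-2}$, so $\|z\|^2\geq K_{j-2}(\beta)$. Since $\langle z,y-z\rangle\geq0$ for all $y\in U$,
\[
\|y_{j+3}(\beta)-z\|^2\leq K_{j+3}(\beta)-\|z\|^2\leq\Delta_j(\beta).
\]

First split $Q$ according to the integer $q(\beta)=1+\lfloor D\Delta_j(\beta)/t_j^2\rfloor$, which takes finitely many values. If $q(\beta)=q$, then $y_{j+3}(\beta)\in\B(z,t_j\sqrt{q/D})$. By the dual Sudakov inequality, this ball is covered by at most $e^{C_0q}$ balls of $\|\cdot\|_*$-radius $t_{j+3}$, where $C_0$ is an absolute constant. Split further according to the first covering ball that contains $y_{j+3}(\beta)$.

The non-empty parts are the children of $Q$. Each has diameter at most $4t_{j+3}=t_{j+1}$. Give a child with label $q$ the cost $(C_0+1)q$. Then $\sum_{Q'}e^{-\cost(Q')}\leq\sum_{q\geq1}e^{-q}<1$. The sum in (\ref{for-path}) is at most $(C_0+1)\sum_{j\geq0}(t_j^2+D\Delta_j(\beta))\leq CD$, because $a\leq D/\ln2$.
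\end{proof}

We now prove the main inequality.

\begin{lemma}
\label{lem-key}
Assume (\ref{for-hyp}). For $\eta>0$ and $\theta_0=\eta/(1024a)$,
\[
\Lambda_{\theta_0}\Big(\sup_{\beta\in\B}\sum_{i=1}^s(\sigma_i-\eta)\phi_i(\beta)\Big)\leq\frac{C\,(b+a\ln(2s))}{\eta}.
\]
\end{lemma}
\begin{proof}
Take the tree of Lemma~\ref{lem-tree}. To each cell $Q\in\mathcal Q_j$ we attach a set $I(Q)$ of live indices, and a subset $J(Q)$ of indices that are settled at $Q$. All indices are live at the root, and
\[
J(Q)=\{i\in I(Q):\inf_Q\sqrt{\phi_i}\geq t_j\},\qquad I(Q')=I(Q)\setminus J(Q)\ \text{ for each child }Q'.
\]
These sets do not depend on the signs. At the root, $\sqrt{\phi_i}\leq2\sqrt a=t_0$ by Lemma~\ref{lem-self}. If $i\in I(Q)\setminus J(Q)$, the same lemma and the diameter bound give $\sqrt{\phi_i}\leq2t_j=4t_{j+1}$ on $Q$. Thus $\phi_i\leq16t_j^2$ on $Q$ whenever $Q\in\mathcal Q_j$ and $i\in I(Q)$. In particular, for $i\in J(Q)$ and $\beta,\beta'\in Q$,
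\begin{equation}
t_j^2\leq\phi_i(\beta)\leq16t_j^2,\qquad|\phi_i(\beta)-\phi_i(\beta')|\leq8t_j\|\beta-\beta'\|_{B_i}. \label{for-settled}
\end{equation}

Fix a depth $N$, and put
\[
\theta_j=\frac{\eta}{256t_j^2},\qquad\lambda=\frac{16\pi b}{\eta},\qquad P_j(\beta)=\sum_{l=j+1}^N\frac{\cost(Q_l(\beta))}{\theta_l}.
\]
For $j\leq N$, $Q\in\mathcal Q_j$ and $v\in\R^d$, define
\[
Z_Q(v)=\sup_{\beta\in Q}\Big[\sum_{i\in I(Q)}(\sigma_i-\eta)\phi_i(\beta)+\langle v,\beta\rangle-P_j(\beta)\Big],\qquad
\Psi(v)=\lambda+\frac{\|v\|^2}{4\lambda}+16st_N^2.
\]

\begin{claim}
\label{claim}
$\Lambda_{\theta_j}(Z_Q(v))\leq\Psi(v)$ for all $0\leq j\leq N$, $Q\in\mathcal Q_j$ and $v\in\R^d$.
\end{claim}

We prove the claim by downward induction on $j$. For $j=N$ it holds for every choice of signs, since $\phi_i\leq16t_N^2$ for live $i$, and $\langle v,\beta\rangle\leq\|v\|\leq\lambda+\|v\|^2/(4\lambda)$.

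Let $j<N$ and $J=J(Q)$. Define $Y(v)$ like $Z_Q(v)$, but with the terms $i\in J$ omitted. Then
\[
Y(v)=\max_{Q'}\big[Z_{Q'}(v)-\cost(Q')/\theta_{j+1}\big],
\]
where $Q'$ ranges over the children of $Q$. By induction,
\[
\E e^{\theta_{j+1}Y(v)}\leq\sum_{Q'}e^{-\cost(Q')}e^{\theta_{j+1}\Psi(v)}\leq e^{\theta_{j+1}\Psi(v)}.
\]
Since $\theta_j\leq\theta_{j+1}$, we get
\begin{equation}
\Lambda_{\theta_j}(Y(v))\leq\Psi(v)\qquad\text{for every }v\in\R^d. \label{for-Y}
\end{equation}

Now condition on the signs outside $J$, and write $\E_J$ for the expectation over the signs in $J$. Define $Z'$ like $Z_Q(v)$, but with $\sigma_i-\eta$ replaced by $\sigma_i$ for $i\in J$. By (\ref{for-settled}), $Z_Q(v)\leq Z'-\eta t_j^2|J|$, and changing one sign in $J$ changes $Z'$ by at most $32t_j^2$. We have $\theta_j(32t_j^2)^2/8=\eta t_j^2/2$, so the bounded differences inequality gives
\begin{equation}
\E_Je^{\theta_jZ_Q(v)}\leq\exp\Big(\theta_j\big[\E_JZ'-\tfrac12\eta t_j^2|J|\big]\Big). \label{for-bd}
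\end{equation}
By (\ref{for-settled}) again, Lemma~\ref{lem-contr} applies on $Q$ with $\Gamma_i(\beta)=8t_jB_i^{1/2}\beta$. It yields
\begin{equation}
\E_JZ'\leq\E_VY(v+V),\qquad\text{where }V=8t_j\sqrt{\pi/2}\sum_{i\in J}B_i^{1/2}G_i. \label{for-lin}
\end{equation}
The vector $V$ is independent of the signs, has mean zero, and satisfies $\E\|V\|^2\leq32\pi t_j^2b|J|$. Hence
\[
\E_V\Psi(v+V)=\Psi(v)+\frac{\E\|V\|^2}{4\lambda}\leq\Psi(v)+\tfrac12\eta t_j^2|J|.
\]
Insert (\ref{for-lin}) into (\ref{for-bd}) and average over the remaining signs. By the convexity of $\Lambda_{\theta_j}$, and by (\ref{for-Y}) for each fixed value of $V$,
\[
\Lambda_{\theta_j}(Z_Q(v))+\tfrac12\eta t_j^2|J|\leq\Lambda_{\theta_j}\big(\E_VY(v+V)\big)\leq\E_V\Psi(v+V)\leq\Psi(v)+\tfrac12\eta t_j^2|J|.
\]
This proves Claim~\ref{claim}.

By (\ref{for-path}), $P_0\leq CD/\eta$ on $\B$. So the supremum in the lemma is at most $Z_\B(0)+CD/\eta$, and its $\Lambda_{\theta_0}$ is at most $\lambda+16st_N^2+CD/\eta$. Letting $N\to\infty$ finishes the proof.
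\end{proof}

Symmetrization turns Lemma~\ref{lem-key} into a statement about sampling.

\begin{lemma}
\label{lem-sample}
Let $\phi_1,\dots,\phi_s$ be independent copies of a random function that takes finitely many values, each non-negative and satisfying (\ref{for-hyp}). Let $F=\E\phi_1$, $\hat F=\frac1s\sum_i\phi_i$ and $\eta>0$. With probability at least $1-\delta$,
\[
|\hat F-F|\leq\eta(\hat F+F)+\frac{C\,(b+a\ln(2s/\delta))}{\eta s}\qquad\text{on }\B.
\]
\end{lemma}
\begin{proof}
Let $X=s\sup_\B[\hat F-F-\eta(\hat F+F)]$. Take an independent sample $\phi_1',\dots,\phi_s'$, and put
\[
Z=\sup_\B\sum_i(\sigma_i-\eta)\phi_i,\qquad Z'=\sup_\B\sum_i(-\sigma_i-\eta)\phi_i'.
\]
Exchanging $\phi_i$ and $\phi_i'$ preserves the joint distribution. So Jensen's inequality and Cauchy--Schwarz give
\[
\E e^{\theta_0X/2}\leq\E\exp\Big(\frac{\theta_0}{2}\sup_\B\sum_i\big[\sigma_i(\phi_i-\phi_i')-\eta(\phi_i+\phi_i')\big]\Big)\leq\E e^{\theta_0(Z+Z')/2}\leq\E e^{\theta_0Z}.
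\]
By Lemma~\ref{lem-key}, applied conditionally on the sample, this is at most $e^{\theta_0CD/\eta}$. Markov's inequality gives $X\leq C(D+a\ln(2/\delta))/\eta$ with probability at least $1-\delta/2$. The same argument applies with $F-\hat F$ in place of $\hat F-F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the-main}]
We may assume $2s<n$. Translate and rescale so that $\anc=0$ and $R=m=1$; then $L=\kappa$ and $T=\tau$. Some point of $\B$ has $F\leq1$, so Lemma~\ref{lem-self}, applied to $F$, gives
\begin{equation}
H\leq(1+\sqrt\kappa)^2. \label{for-H}
\end{equation}
A pair $r$ defines the function $\phi^{(r)}=\omega_r\sum_i\nu_r(i)f_i$. It is $B^{(r)}$-smooth for $B^{(r)}=\omega_r\sum_i\nu_r(i)A_i$. By the choice of $\omega_r$,
\begin{equation}
0<\omega_r\leq3,\qquad\|B^{(r)}\|\leq3L,\qquad\tr B^{(r)}\leq3T,\qquad\phi^{(r)}(0)=\omega_rH. \label{for-pair}
\end{equation}
Under the sampling distribution, $\E\phi^{(r)}=F$ and $\E\omega_r=1$. We have
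\begin{equation}
\tilde F=\hat F/\bar\omega,\qquad\text{where }\hat F=\frac1s\sum_j\phi^{(r_j)}\text{ and }\bar\omega=\frac1s\sum_j\omega_{r_j}. \label{for-hat}
\end{equation}

{\em The case $\kappa\geq1$.} By (\ref{for-H}) and (\ref{for-pair}), condition (\ref{for-hyp}) holds with $a=12\kappa$ and $b=3\tau$. Set $\eta=\epsilon/6$ and $y=s\epsilon^2/\kappa$. Then $\ln s=\ln y+\ln(\kappa/\epsilon^2)$, and (\ref{for-size}) makes $(\ln y)/y$ as small as we like. So, if the constant in (\ref{for-size}) is large enough, Lemma~\ref{lem-sample} and Hoeffding's inequality show that with probability at least $1-\delta$,
\[
|\hat F-F|\leq\eta(\hat F+F+1)\ \text{ on }\B,\qquad|\bar\omega-1|\leq\eta.
\]
The first inequality implies $|\hat F-F|\leq\eta(2F+1)/(1-\eta)\leq4\eta\max\{F,1\}$. Therefore
\[
|\tilde F-F|\leq\frac{|\hat F-F|+|1-\bar\omega|F}{\bar\omega}\leq\frac{5\eta}{1-\eta}\max\{F,1\}\leq\epsilon\max\{F,1\}.
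\]

{\em The case $\kappa<1$.} Now $H\leq4$. Theorem~\ref{the-grad} below, whose proof does not use Theorem~\ref{the-main}, gives
\[
\sup_\B\|\nabla\tilde F-\nabla F\|\leq C\sqrt{\kappa(\tau+\ln(1/\delta))/s}\leq\epsilon
\]
with probability at least $1-\delta$. Since $\tilde F(0)=F(0)$, integrating along segments gives $|\tilde F-F|\leq\epsilon$ on $\B$.

{\em Sparse hypotheses.} In the original coordinates, every $k$-sparse vector lies in one of the $\binom dk$ subspaces spanned by $\anc$ and $k$ coordinate vectors. These subspaces contain the anchor, so they remain linear after the translation. The compression of $B^{(r)}$ to one of them has norm at most $3\kappa$ and trace at most $3(k+1)\kappa$.

If $\kappa\geq1$, apply Lemma~\ref{lem-sample} on each subspace with failure probability $\delta/(2\binom dk)$. If $\kappa<1$, apply the estimate (\ref{for-c}) of Appendix~\ref{app} on each subspace with failure probability $\delta/(3\binom dk)$; only derivatives along the subspace are needed. The estimates for $\bar\omega$ and for the gradient at the anchor are used just once. Since $\ln\binom dk\leq k\ln(ed/k)$, in both cases the effect is to replace $\tau$ by $O(\kappa k\ln(ed/k))$.
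\end{proof}

\subsection{Gradient Preservation}
\label{sec-grad}

The same coreset approximates the gradients that the optimizer follows. Let $M_0=\min\{M,\sqrt{2LH}\}$, where $M=\max_i\|\nabla f_i(\anc)\|$.

\begin{theorem}
\label{the-grad}
Suppose Assumption~\ref{ass} holds, $\delta\in(0,\frac12]$ and $s\geq C\ln(1/\delta)$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg} satisfies
\[
\sup_{\beta\in\B(\anc,R)}\|\nabla\tilde F(\beta)-\nabla F(\beta)\|\leq C\sqrt{\frac{LTR^2+(M_0+LR)^2\ln(1/\delta)}{s}}.
\]
\end{theorem}

The proof is in Appendix~\ref{app}. For comparison, \cite[Theorem~2]{HHLFD21} uses $\tilde O(d(M+LR)^2/\xi^2)$ items to get error $\xi$ in each coordinate. With that many items, Theorem~\ref{the-grad} gives error $\xi$ in Euclidean norm.

\subsection{Beyond Smooth Objectives}
\label{sec-beyond}

Suppose the objective is $F+\reg$ for an arbitrary penalty $\reg\geq0$, such as a multiple of $\|\beta\|_1$. The weights in (\ref{for-er}) are normalized, so the surrogate is $\tilde F+\reg$. Apply Theorem~\ref{the-main} with $m=\inf_{\B(\anc,R)}(F+\reg)$, assuming this is positive. Since $\max\{F,m\}\leq F+\reg$ on the ball, the output is a local $\epsilon$-coreset for the penalized objective. The penalty can only increase $m$, and it does not enter $L$ or $T$.

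\section{Lower Bounds}
\label{sec-lower}

We show that both main terms of (\ref{for-size}) are needed. In the instances below, $\anc=0$, $R=1$, and each loss is convex with $f_i\geq f_i(0)=1$, so $m=1$. The bounds hold even if negative weights are allowed. Write $d_k=k\ln(ed/k)$; the choice $k=d$ gives $d_k=d$ and imposes no sparsity.

\begin{theorem}
\label{the-lower}
\begin{enumerate}
\item[(i)] Let $\kappa>0$, $0<\epsilon\leq c\min\{1,\kappa\}$, $1\leq k\leq d$, and $d_k\geq C\ln\frac{2+\kappa}{\epsilon}$. There is an instance with $A_i=\kappa I_d$ for which every $W$ that has $|\tilde F-F|\leq\epsilon F$ at all $k$-sparse points of $\B$ has size at least $c\min\{\kappa,\kappa^2\}d_k/\epsilon^2$.
\item[(ii)] For each integer $u\geq1$ there is $c_u>0$ such that the following holds. Let $\kappa\geq4$ and $\kappa^{-u/4}\leq\epsilon\leq c_u$. There is an instance in which each $A_i$ has rank one and norm $\kappa$, so that $\tau=\kappa$, and every local $\epsilon$-coreset has size at least $c_u\kappa\ln\kappa/\epsilon^2$.
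\end{enumerate}
\end{theorem}

In the range of part (i), the lower bound matches Theorem~\ref{the-main} with constant $\delta$ whenever $\kappa\geq1/d_k$. So under the assumptions of~\cite{HHLFD21}, the optimal size in that range is $\Theta(\min\{\kappa,\kappa^2\}d_k/\epsilon^2)$. The two parts together give the following.

\begin{corollary}
\label{cor-tight}
Fix $u$, and let $\tau\geq\kappa\geq4$. Let $\epsilon$ be smaller than a suitable constant depending on $u$, and suppose that $\epsilon\geq\kappa^{-u/4}$ or $\tau\geq C\kappa\ln(\kappa/\epsilon)$. Over all instances with parameters at most $\kappa$ and $\tau$, in all dimensions, the worst-case size of a smallest local $\epsilon$-coreset is $\Theta_u((\tau+\kappa\log\kappa)/\epsilon^2)$.
\end{corollary}
\begin{proof}
Under either condition $\kappa\ln(1/\epsilon)=O_u(\tau+\kappa\ln\kappa)$, so Theorem~\ref{the-main} with $\delta=1/2$ gives the upper bound. If $\tau\geq C\kappa\ln(\kappa/\epsilon)$, the lower bound is part (i) with $k=d=\lfloor\tau/\kappa\rfloor$. Otherwise $\epsilon\geq\kappa^{-u/4}$ and $\tau=O_u(\kappa\ln\kappa)$, and part (ii) applies.
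\end{proof}

Both parts of the theorem come from one discrepancy argument. For $z\in\R^X$ and $U\subseteq X$, write $z(U)=\sum_{x\in U}z_x$. Call a random subset $U$ of a finite set $X$ a {\em $\gamma$-test} if $\E|z(U)|\geq\gamma\|z\|$ for all $z$.

\begin{lemma}
\label{lem-test}
A set of size $N$ has a $\frac14$-test that takes at most $2(2N)^4$ values. If $U$ is a $\gamma$-test on $X$ and $U'$ is an independent $\gamma'$-test on $X'$, then $U\times U'$ is a $\gamma\gamma'$-test on $X\times X'$.
\end{lemma}
\begin{proof}
Take $4$-wise independent uniform signs $(\xi_x)$ on a sample space of size at most $(2N)^4$. They are obtained by evaluating a random polynomial of degree at most $3$ over a binary field whose size lies in $(N,2N]$, and keeping one bit of each value. The sum $Z=\sum_x\xi_xz_x$ has $\E Z^2=\|z\|^2$ and $\E Z^4\leq3\|z\|^4$, so $\E|Z|\geq\|z\|/\sqrt3$ by H\"older's inequality. Let $U$ be $\{\xi=1\}$ or $\{\xi=-1\}$ with equal probability. Then $\E|z(U)|\geq\frac12\E|Z|\geq\|z\|/4$.

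For the product, let $z_x\in\R^{X'}$ be the rows of $z$. By the convexity of the norm,
\[
\E|z(U\times U')|\geq\gamma\,\E\Big(\sum_xz_x(U')^2\Big)^{1/2}\geq\gamma\Big(\sum_x\big(\E|z_x(U')|\big)^2\Big)^{1/2}\geq\gamma\gamma'\|z\|.\qedhere
\]
\end{proof}

Index the items by $[q]\times[\ell]\times X$, where $|X|=N$, so that $n=q\ell N$. Fix a $\gamma$-test on $X$ and an integer $h\geq1$. A {\em box} is a set $S=S_1\times S_2\times U$, where $S_1\subseteq[q]$ has $1\leq|S_1|\leq h$, $S_2\subseteq[\ell]$, and $U$ is a possible value of the test.

\begin{lemma}
\label{lem-box}
Suppose $h=1$ or $h2^\ell\leq q$. Let $\alpha>0$, and suppose that for each box $S$ there is a point $\beta_S$ with $f_i(\beta_S)=1+\alpha\mathbf 1[i\in S]$ for all $i$. Put $\rho=\alpha h/q$. If
\begin{equation}
\epsilon<\frac{\gamma\min\{1,\rho\}}{16\sqrt N}, \label{for-eps}
\end{equation}
then every $W$ that has $|\tilde F-F|\leq\epsilon F$ at all the points $\beta_S$ has size greater than $n/2$.
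\end{lemma}
\begin{proof}
Suppose $\|W\|_0\leq n/2$. Scale $W$ so that $\sum_iw_i=n$, and put $z_i=w_i-1$. Then $\sum_iz_i=0$ and $\|z\|_1\geq n/2$. Let $z_{a,j}\in\R^X$ be the part of $z$ indexed by $(a,j)\in[q]\times[\ell]$. Since $\|z_{a,j}\|\geq\|z_{a,j}\|_1/\sqrt N$, some value $U$ of the test satisfies
\[
\sum_{a,j}|z_{a,j}(U)|\geq\frac{\gamma n}{2\sqrt N}.
\]
Each row $a$ has a sign pattern $(\operatorname{sign}z_{a,j}(U))_{j\leq\ell}$, where we count zero as positive. Split the rows into groups of at most $h$ rows with a common pattern. This takes $q$ groups if $h=1$, and at most $q/h+2^\ell$ groups otherwise. In either case there are at most $2q/h$ groups. There is no cancellation within a group, so some group $S_1$ has
\[
\sum_j\Big|\sum_{a\in S_1}z_{a,j}(U)\Big|\geq\frac{\gamma nh}{4q\sqrt N}.
\]
Let $S_2$ consist of the positive columns or of the negative columns, whichever contribute more. For $S=S_1\times S_2\times U$ we obtain
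\[
|\tilde F(\beta_S)-F(\beta_S)|=\frac{\alpha|z(S)|}{n}\geq\frac{\gamma\rho}{8\sqrt N},\qquad F(\beta_S)\leq1+\rho.
\]
Since $\rho/(1+\rho)\geq\min\{1,\rho\}/2$, the relative error at $\beta_S$ exceeds $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the-lower}(i)]
We first find at least $e^{d_k/15}$ unit vectors that are $k$-sparse and have pairwise inner products at most $1/2$. Take $k$ disjoint blocks of $\lfloor d/k\rfloor$ coordinates. Consider the vectors with one entry $\pm1/\sqrt k$ in each block and zeros elsewhere. There are $p=2\lfloor d/k\rfloor$ choices per block. For a fixed such $v$ and a uniformly random such $v'$,
\[
\Pr[\langle v,v'\rangle>1/2]\leq p^{-k/2}\,\E p^{k\langle v,v'\rangle}=p^{-k/2}\big(1+(1-1/p)^2\big)^k\leq p^{-k/6}.
\]
The last step is clear for $p\geq8$ and is checked directly for $p=2,4,6$. Greedy selection therefore gives at least $p^{k/6}$ vectors, and $p^{k/6}\geq e^{d_k/15}$ because $p\geq\max\{2,d/k\}$.

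Take $h=1$, $q=\lceil\kappa\rceil$, $\ell=\lfloor d_k/30\rfloor$ and $N=\lfloor(\min\{1,\kappa\}/(2048\epsilon))^2\rfloor$, with the $\frac14$-test of Lemma~\ref{lem-test}. The hypotheses ensure that $\ell,N\geq1$ and that the number of boxes is at most $q2^\ell\cdot2(2N)^4\leq e^{d_k/15}$. Assign distinct vectors $\beta_S$ from our family to distinct boxes, and define
\[
\mathcal K_i=\{\beta:\langle\beta,\beta_S\rangle\leq1/2\text{ for every box }S\ni i\},\qquad f_i(\beta)=1+\frac\kappa2\dist(\beta,\mathcal K_i)^2.
\]
Each $\mathcal K_i$ is closed and convex and contains $0$. So $f_i$ is convex, has a $\kappa$-Lipschitz gradient, and has $f_i(0)=1$. If $i\notin S$, then $\beta_S\in\mathcal K_i$. If $i\in S$, the nearest point of $\mathcal K_i$ to $\beta_S$ is $\beta_S/2$. Thus $\alpha=\kappa/8$ and $\rho\geq\min\{1,\kappa\}/16$, and (\ref{for-eps}) holds. By Lemma~\ref{lem-box}, the size exceeds $q\ell N/2\geq c\min\{\kappa,\kappa^2\}d_k/\epsilon^2$.
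\end{proof}

\begin{proof}[Proof of Theorem~\ref{the-lower}(ii)]
Let $c_u'=4^{-u}/(128(u+2)^2)$, assume $\epsilon\leq c_u'$, and set
\[
q=\lceil\kappa\rceil,\qquad h=\lfloor\sqrt q\rfloor,\qquad\ell=\lfloor\log_2h\rfloor,\qquad b=\lfloor(c_u'/\epsilon)^{2/u}\rfloor.
\]
Then $1\leq\ell\leq h$ and $h2^\ell\leq q$. Also $1\leq b\leq h$, because $\epsilon^{-2/u}\leq\sqrt\kappa$. Take $X=[b]^u$, so $N=b^u$, with the product test $U_1\times\dots\times U_u$ of Lemma~\ref{lem-test}. It has $\gamma=4^{-u}$.

An item is now a tuple with $u+2$ components. We work in dimension $q+\ell+ub$, with one block of coordinates for each component. Let $x_i$ be the $0/1$ vector that marks the components of $i$, so that $\|x_i\|^2=u+2$. With $p=(u+2)h$, define
\[
f_i(\beta)=1+\frac{\kappa}{2(u+2)}\max\Big\{0,\ \langle x_i,\beta\rangle-\frac{u+1}{\sqrt p}\Big\}^2.
\]
This loss is convex and $A_i$-smooth for $A_i=\kappa x_ix_i^\top/(u+2)$, which has rank one and norm $\kappa$.

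For a box $S=S_1\times S_2\times U_1\times\dots\times U_u$, let $\beta_S$ be the concatenation of the indicator vectors of its $u+2$ factors, divided by $\sqrt p$. Each factor has at most $h$ elements, so $\beta_S\in\B$. The number $\sqrt p\,\langle x_i,\beta_S\rangle$ equals $u+2$ if $i\in S$, and is at most $u+1$ otherwise. Thus $\alpha=\kappa/(2(u+2)^2h)$ and $\rho\geq1/(4(u+2)^2)$. Since $\sqrt N\leq c_u'/\epsilon$, condition (\ref{for-eps}) holds. By Lemma~\ref{lem-box}, the size exceeds $q\ell b^u/2$, which is at least $c_u\kappa\ln\kappa/\epsilon^2$ for a suitable $c_u\leq c_u'$.
\end{proof}

\section{Sequential Coreset Framework and Applications}
\label{sec-app}

The sequential framework of~\cite{HHLFD21} runs an optimizer on a local coreset and moves the anchor when the iterate reaches the boundary of the ball. Algorithm~\ref{alg} can be used in each round without any other change.

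\textbf{Ridge, Lasso and logistic regression.} Suppose $f_i(\beta)=\varphi_i(\langle x_i,\beta\rangle)$, where $\varphi_i\geq0$ has a $\chi$-Lipschitz derivative. Then we can take $A_i=\chi x_ix_i^\top$ and $L_i=T_i=\chi\|x_i\|^2$. This covers the squared loss ($\chi=2$), the logistic loss ($\chi=1/4$), and non-convex losses such as the sigmoid. A penalty is handled as in Section~\ref{sec-beyond}. For $\kappa\geq1$, each round needs $O(\kappa\epsilon^{-2}\log\frac{\kappa}{\epsilon\delta})$ items, in any dimension.

\textbf{One round suffices under a ridge penalty.} Algorithm~\ref{alg} depends on $R$ only through $s$, so one sample can serve many radii.

\begin{corollary}
\label{cor-ridge}
Suppose Assumption~\ref{ass} holds, $H=F(0)>0$, $0<\mu\leq L$, $\epsilon\in(0,1)$ and $\delta\in(0,\frac12]$. Run Algorithm~\ref{alg} with $\anc=0$ and
\[
s\geq\frac{C}{\mu\epsilon^2}\Big(T+L\ln\frac{L}{\mu\epsilon\delta}\Big).
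\]
With probability at least $1-\delta$, we have $|\tilde F(\beta)-F(\beta)|\leq\epsilon(F(\beta)+\mu\|\beta\|^2)$ whenever $\|\beta\|\leq8\sqrt{LH}/(\epsilon\mu)$. For the logistic and sigmoid losses, with $L_i=T_i=\|x_i\|^2$, the inequality holds on all of $\R^d$.
\end{corollary}
\begin{proof}
For $0\leq j\leq J=\lceil\log_2(16L/(\epsilon\mu))\rceil$, let
\[
R_j=2^j\sqrt{H/(4L)},\qquad m_j=\max\Big\{\min_{\B(0,R_j)}F,\ \mu R_j^2/4\Big\}.
\]
The corresponding parameters satisfy $\kappa\leq4L/\mu$ and $\tau\leq4T/\mu$. Apply Theorem~\ref{the-main} for each $j$ with failure probability $\delta/(2J+2)$. On $\B(0,R_0)$, Lemma~\ref{lem-self} gives $F\geq H/4\geq\mu R_0^2$, so $F\geq m_0$. For $R_{j-1}<\|\beta\|\leq R_j$, we have $F(\beta)+\mu\|\beta\|^2\geq m_j$. This proves the first assertion, with probability at least $1-\delta/2$.

For the two named losses, $f_i$ is $\sqrt{L_i}$-Lipschitz and $H\geq1/2$. With probability at least $1-\delta/2$ we have $\bar\omega\geq1/2$, and then the $W$-weighted average of the $L_i$ is at most $3L/\bar\omega\leq6L$. Since $\tilde F(0)=F(0)$, it follows that $|\tilde F(\beta)-F(\beta)|\leq(1+\sqrt6)\sqrt L\,\|\beta\|$. Outside the stated ball this is at most $\epsilon\mu\|\beta\|^2$.
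\end{proof}

The ball in Corollary~\ref{cor-ridge} contains $\{\beta:\mu\|\beta\|^2\leq H\}$. So it contains the minimizers of both penalized objectives, and all iterates of any method that starts at $0$ and never increases the penalized surrogate. For the logistic and sigmoid losses on normalized data with $\mu=1/K$ and constant $\delta$, the size is $O(K\epsilon^{-2}\log(K/\epsilon))$. This improves the bound $O(K\epsilon^{-2}\log^3(K/\epsilon)\log\log K)$ of~\cite{AMOP26}.

\section{Conclusions and Future Work}

The size of a local coreset for smooth non-negative losses is governed by the average trace and the average norm of the smoothness matrices. A linear-time algorithm attains the optimal size in the ranges given in Section~\ref{sec-lower}. We do not claim optimality outside those ranges. In particular, our lower bounds do not cover a fixed small dimension, or low-rank losses with $\epsilon$ smaller than every fixed power of $1/\kappa$. We also leave open whether the logarithm is needed for the logistic loss itself.

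\appendix
\section{Proof for Theorem~\ref{the-grad}}
\label{app}

Assume $2s<n$, and translate and rescale so that $\anc=0$ and $R=1$. We use the notation and bounds of (\ref{for-pair}) and (\ref{for-hat}). Each of the three estimates below holds with probability at least $1-\delta/3$.

First, by Hoeffding's inequality and the assumption on $s$,
\begin{equation}
|\bar\omega-1|\leq C\sqrt{\ln(1/\delta)/s}\leq1/2. \label{for-a}
\end{equation}

Second, (\ref{for-pair}) and Lemma~\ref{lem-self} give $\|\nabla\phi^{(r)}(0)\|\leq3M_0$. So $\E\|\nabla\hat F(0)-\nabla F(0)\|\leq3M_0/\sqrt s$, and by bounded differences,
\begin{equation}
\|\nabla\hat F(0)-\nabla F(0)\|\leq CM_0\sqrt{\ln(1/\delta)/s}. \label{for-b}
\end{equation}

Third, for $\beta,u\in\B$, let $\psi_r(\beta,u)=\langle\nabla\phi^{(r)}(\beta)-\nabla\phi^{(r)}(0),u\rangle$. Then $|\psi_r|\leq3L$. Writing $B=B^{(r)}$,
\begin{align*}
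|\psi_r(\beta,u)-\psi_r(\beta',u')|&\leq\|\beta-\beta'\|_B\|u\|_B+\|\beta'\|_B\|u-u'\|_B\\
&\leq\sqrt{6L}\,\big(\|\beta-\beta'\|_B^2+\|u-u'\|_B^2\big)^{1/2}.
\end{align*}
So Lemma~\ref{lem-contr} gives, conditionally on the sample,
\[
\E\sup_{\beta,u\in\B}\sum_j\sigma_j\psi_{r_j}(\beta,u)\leq C\sqrt L\;\E\Big\|\sum_j(B^{(r_j)})^{1/2}G_j\Big\|\leq C\sqrt{LTs}.
\]
By symmetrization and bounded differences,
\begin{equation}
\sup_{\beta,u\in\B}\big\langle\nabla(\hat F-F)(\beta)-\nabla(\hat F-F)(0),u\big\rangle\leq C\sqrt{\frac{LT+L^2\ln(1/\delta)}{s}}. \label{for-c}
\end{equation}
This estimate uses $T$ only through the bound $\tr B^{(r)}\leq3T$.

Finally, $\|\nabla F\|\leq M_0+L$ on $\B$, and
\[
\nabla\tilde F-\nabla F=\bar\omega^{-1}\big(\nabla\hat F-\nabla F+(1-\bar\omega)\nabla F\big).
\]
Combining (\ref{for-a}), (\ref{for-b}) and (\ref{for-c}) proves the theorem. \qed

\end{document}
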